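# Markov properties and rank constraints of normal simultaneous equations systems on mixed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koster (1996) proved that the normal solutions of a linear simultaneous equations system obey the global Markov property of its graph, for reciprocal graphs whose undirected edges form complete blocks of exogenous variables. We remove the restrictions on the graph. To each finite loopless graph with undirected, directed, bidirected and dotted edges, with cycles of any kind, we attach a normal system that reduces to the usual one for path diagrams, chain graphs and ancestral graphs. Every solution satisfies the global Markov property of Lauritzen and Sadeghi, and almost every solution satisfies no other conditional independence statement. For graphs without dotted edges, we strengthen the Markov property to a minimum cut bound on the rank of the covariance between any two sets of variables. The bound is attained for almost all parameters if the variables are vectors of a common even dimension. It is attained in every dimension if a specified set of edges is a forest, a case that includes the graphs of the trek separation theorem. In each odd dimension, a chain graph on nine vertices shows that the bound can be strict.

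## 1. Introduction

Koster (1996) defined a global Markov property for reciprocal graphs, which may have both undirected edges and directed cycles. His main result, Theorem 5.2, says that the normal distributions satisfying a linear simultaneous equations (SE) system have this property. His Theorem 6.1 adds that no further conditional independence holds for all of them. The purely directed case was found independently by Spirtes (1995). These theorems reach only some reciprocal graphs: the undirected edges must form complete blocks, and no arrow may point into such a block.

Later work enlarged the class of graphs. The Markov property is known to be valid and complete for the normal models of the following classes:

- path diagrams with cycles and correlated errors [Spirtes et al. (1998), Koster (1999)];
- ancestral graphs [Richardson and Spirtes (2002)];
- chain graphs [Peña (2011)];
- AMP and marginal AMP chain graphs [Levitz, Perlman and Madigan (2001), Peña (2014)].

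Sullivant, Talaska and Draisma (2010) strengthened the conclusion, determining the generic rank of every covariance submatrix by trek separation. Draisma, Sullivant and Talaska (2013) treated directed cycles. Neither paper lets an arrowhead meet an undirected edge. Nonnormal and nonlinear systems, on graphs without undirected edges, are studied by Forré and Mooij (2017) and Bongers et al. (2021).

Lauritzen and Sadeghi (2018) gave one separation criterion for arbitrary graphs with four kinds of edges, and showed that it always defines a compositional graphoid. We know of no earlier result that realizes this criterion by probability distributions for all graphs, or even for all reciprocal graphs.

The present paper has two parts. In the first we define a normal SE system for every graph. We prove that all its solutions are Markov and that almost all have exactly the independences of the graph (Theorem 4.1). In the second we exclude dotted edges and extend trek separation to graphs in which arrowheads meet undirected edges (Theorem 5.1). The resulting rank bound always holds. It is generically exact for variables of even dimension, and in any dimension under a forest condition. Without that condition, scalar chain graph models can satisfy a further constraint, caused by parity. We do not determine the exact rank in that remaining case.

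Section 2 contains the graph theory, including the sign lemma on which completeness rests. Section 3 introduces the systems. The main theorem is proved in Section 4 and the rank theorem in Section 5. Section 6 lists open questions.

## 2. Mixed graphs

A *graph* $G$ has a finite vertex set $V$ and no loops. Two distinct vertices may be joined by any subset of the following five edges: a *line* $\alpha-\beta$, the *arrows* $\alpha\to\beta$ and $\alpha\leftarrow\beta$, an *arc* $\alpha\leftrightarrow\beta$ and a *dotted line* $\alpha\cdots\beta$. The word "line" alone never means a dotted line. The connected components of the graph formed by $V$ and the lines are the *path components*.

Edges other than lines are called *links*. A link has a *mark* at each of its vertices. An arrow has a tail $T$ at its source and a head $H$ at its target, an arc has two heads, and a dotted line has two marks $D$. The pairs of marks $HH$, $HD$ and $DH$ are called *colliding*.

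A *walk* may repeat vertices and edges, and may traverse edges in either direction. Its links divide it into *sections*, each a single vertex or a walk of lines. A section is a *collider* if it lies between two links whose marks at the section collide. In particular, the first and last sections are noncolliders. A walk is *connecting given* $c\subseteq V$ if every collider section meets $c$ and every other section avoids $c$.

For disjoint $a,b,c\subseteq V$, write $a\perp_G b\mid c$ if no walk from $a$ to $b$ is connecting given $c$. This is the criterion of Lauritzen and Sadeghi (2018). The distribution of $(X_\alpha)_{\alpha\in V}$ is *global $G$-Markov* if $a\perp_G b\mid c$ implies $X_a\perp X_b\mid X_c$.

We first check that this agrees with Koster's definition. A graph is *reciprocal* if it has only lines and arrows and no arrow joins two vertices of one path component. The set $\mathrm{an}(s)$ consists of the vertices from which $s$ can be reached along lines and forward arrows. The moral graph $G^m$ is obtained by joining any two vertices with arrows into the same path component and then dropping directions. For chain graphs the next result is due to Studený (1998).

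**PROPOSITION 2.1.** *If $G$ is reciprocal, then $a\perp_G b\mid c$ if and only if $c$ separates $a$ and $b$ in $(G_s)^m$, where $G_s$ is the subgraph induced by $s=\mathrm{an}(a\cup b\cup c)$.*

PROOF. Take a connecting walk. An inner noncollider section has an arrow of the walk leaving it. Following the walk in that direction, we reach a collider or an end section along lines and forward arrows. So the walk lies in $s$. The two neighbours of a collider section lie in noncollider sections, and are equal or adjacent in $(G_s)^m$. Deleting the collider sections therefore leaves a walk in $(G_s)^m$ that avoids $c$.

Conversely, take a path from $a$ to $b$ in $(G_s)^m$ that avoids $c$, and expand each added edge into two arrows and a collider section. This gives a walk in $G_s$ from $a$ to $b$ whose noncollider sections avoid $c$. Among such walks, choose one with the fewest collider sections avoiding $c$.

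Suppose $\gamma$ lies in such a section. Let $\pi$ be a shortest path of lines and forward arrows from $\gamma$ to $a\cup b\cup c$. If $\pi$ ends in $c$, insert $\pi$ and its reversal at $\gamma$. The section containing the turning point is a collider meeting $c$, and the other new sections are noncolliders avoiding $c$. If $\pi$ ends in $a$, replace the part of the walk before $\gamma$ by the reversal of $\pi$. All new sections are then noncolliders avoiding $c$. The case of $b$ is symmetric. Each case contradicts minimality, so the walk is connecting. $\square$

Fix $c$. It will be convenient to record only the links of a walk. An *end* is a pair $(m,\alpha)$ of a mark and a vertex. Two ends, possibly equal, form

- a *positive pair* if their marks do not collide and their vertices are joined by a walk of lines avoiding $c$;
- a *negative pair* if their marks collide and their vertices lie in one path component that meets $c$.

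Walks of length zero are allowed. In either case the ends are called *joinable*.

An oriented link $e$ has a first end $e^-$, a second end $e^+$ and a reversal $\bar e$. A *route* of length $n\ge0$ from the end $p$ to the end $q$ is a sequence $(e_1,\dots,e_n)$ of oriented links such that all the pairs
$$(p,e_1^-),\ (e_1^+,e_2^-),\ \dots,\ (e_n^+,q)$$
are joinable. For $n=0$ the only pair is $(p,q)$. The *sign* of the route is the product of the signs of its pairs. By these definitions, a connecting walk from $\alpha$ to $\beta$ exists if and only if there is a route from $(T,\alpha)$ to $(T,\beta)$.

**LEMMA 2.2.** *Let $p_0,\dots,p_k$, $k\ge2$, be ends such that consecutive ones are joinable, but $p_{i-1}$ and $p_{i+1}$ never are. Then the number of negative pairs $(p_{i-1},p_i)$ depends only on $k$, $p_0$ and $p_k$.*

PROOF. All the ends lie in one path component. If it avoids $c$, no pair is negative.

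Suppose it meets $c$. Then two ends whose vertices are joined by lines avoiding $c$ are joinable, whatever their marks. Hence no two consecutive pairs are both positive. A joinable pair containing a tail is positive, so none of $p_1,\dots,p_{k-1}$ is a tail.

A positive pair without a tail has marks $DD$. A neighbouring pair would be negative, so its other end would be a head. That head is joinable to both ends marked $D$, contrary to the hypothesis. Thus the number of positive pairs equals the number of tails among $p_0$ and $p_k$. $\square$

**LEMMA 2.3.** *Two shortest routes from $p$ to $q$ have the same sign if they use the same links with the same multiplicities, orientations being ignored.*

PROOF. Let the routes be $(e_1,\dots,e_n)$ and $(f_1,\dots,f_n)$. We use induction on $n$, the case $n=0$ being trivial.

1. If $e_i=e_j$, $f_i=f_j$ or $e_i=f_j$, then $i=j$, since otherwise splicing gives a shorter route. So a link is used at most twice. If it is used twice, each orientation occurs once, in the same position in both routes. Hence the set $S=\{i:e_i\ne f_i\}$ consists of positions of links that are used once, in opposite directions. There is therefore a permutation $\pi$ of $S$ with $f_{\pi(i)}=\bar e_i$.

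2. Suppose $j<k$ in $S$ and $\pi(j)>\pi(k)$. The piece $(\bar e_k,\dots,\bar e_j)$ can replace $(f_{\pi(k)},\dots,f_{\pi(j)})$, so $k-j\ge\pi(j)-\pi(k)$. Exchanging the routes gives equality.

   Now let $i=\min S$ and $k=\pi^{-1}(i)$. It follows that $\pi(j)=i+k-j$ for all $j\in S\cap[i,k]$, so this set is invariant under $\pi$. Remove it and repeat. This covers $S$ by disjoint intervals $[i,k]$ with $f_i=\bar e_k$ and $f_k=\bar e_i$, on each of which the routes use the same links.

3. For such an interval with $i<k$, both $(e_{i+1},\dots,e_{k-1})$ and $(\bar f_{k-1},\dots,\bar f_{i+1})$ are shortest routes from $e_i^+$ to $e_k^-$. By induction, the pairs inside the interval contribute the same sign to both routes. Pairs that touch no interval are common to both.

4. Consider a maximal run of $r\ge1$ adjacent intervals. The end $z$ preceding it and the end $z^*$ following it are common to both routes. If the first route enters the $j$th interval at $x_j$ and leaves at $y_j$, the second enters at $y_j$ and leaves at $x_j$. The remaining pairs of the two routes along this run are together exactly the consecutive pairs of
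$$z,x_1,y_2,x_3,\dots,z^*\qquad\text{and}\qquad z,y_1,x_2,y_3,\dots,z^*.$$
   If two terms at distance two in either sequence were joinable, we could splice an initial piece of one of the routes to a final piece of one of them, skipping an interval. This would give a shorter route. By Lemma 2.2, the two sequences thus have equally many negative pairs. The total is even, so the run contributes the same sign to both routes. $\square$

## 3. Mixed graphs and simultaneous equations systems

Each vertex now carries a random vector $X_\alpha\in\mathbb R^d$, with $d=1$ as the classical case. Matrices are indexed by $V$ and have $d\times d$ blocks, and a prime denotes transposition. The parameters are:

- a symmetric $\Lambda$ with $\Lambda_{\alpha\beta}=0$ unless $\alpha=\beta$ or $\alpha-\beta$;
- a matrix $B$ with $B_{\alpha\beta}=0$ unless $\beta\to\alpha$;
- a symmetric $\Omega$ with $\Omega_{\alpha\beta}=0$ unless $\alpha\leftrightarrow\beta$;
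- a symmetric $\Delta$ with $\Delta_{\alpha\beta}=0$ unless $\alpha\cdots\beta$.

Only $\Lambda$ has nonzero diagonal blocks. The *SE system of $G$* is
$$\Lambda X=BX+E,\qquad E\sim N(0,\Psi),\qquad \Psi=\Lambda(\Lambda-\Delta)^{-1}\Lambda+\Omega. \tag{3.1}$$
The parameters are *admissible* if $\Lambda-B$ and $\Lambda-\Delta$ are nonsingular and $\Lambda$ and $\Psi$ are positive definite. They form a nonempty open subset of a linear space. Let $\mathscr P_d(G)$ be the resulting set of distributions of $X$. Their covariance matrices are
$$\Sigma=(\Lambda-B)^{-1}\Psi(\Lambda-B')^{-1}.$$

If $\Delta=\Omega=0$, each path component $u$ satisfies $X_u=\Lambda_{uu}^{-1}(BX)_u+\varepsilon_u$, with independent errors $\varepsilon_u\sim N(0,\Lambda_{uu}^{-1})$. Each component is thus a normal Markov field driven by its incoming arrows. This is the equilibrium reading of chain graphs in Lauritzen and Richardson (2002), with feedback now allowed.

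For $d=1$ the familiar models are special cases.

1. Koster's assumptions SE-1 to SE-6 describe a system $Y=B_0Y+C_0Z+E_0$ with $E_0$ independent of $Z$, with $\mathrm{Cov}(E_0)$ diagonal, and with $\mathrm{Cov}(Z)$ block diagonal and unrestricted within blocks. Append the equation $Z=Z$ and multiply by $\Lambda=\mathrm{Cov}(E_0,Z)^{-1}$. This gives (3.1), and the step is reversible. So his class $\mathscr P$ is $\mathscr P_1(G)$.
2. With only arrows and arcs, $\Lambda$ is diagonal. Dividing by it gives the general path diagram model with correlated errors.
3. For an ancestral graph we obtain the model of Richardson and Spirtes (2002), and for a chain graph the usual normal chain graph model.
4. With only arrows and dotted lines, $\Psi^{-1}$ has zeros at the missing dotted lines, as in an AMP chain graph.

The matrix $\Lambda$ occurs both in the coefficients and in the error covariance. For this reason the theorems on path diagrams do not give the Markov properties of (3.1). For example, the path diagram of the system for $1-2-3$ contains $1\to2\leftarrow3$, and so it misses $X_1\perp X_3\mid X_2$.

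Both main proofs use one representation of $\Sigma$. Order the marks as $T,D,H$ and put
$$W=\begin{pmatrix}1&1&1\\1&1&0\\1&0&0\end{pmatrix},\qquad \Theta=\begin{pmatrix}0&0&B'\\0&\Delta&0\\B&0&\Omega\end{pmatrix},\qquad M=W^{-1}\otimes\Lambda-\Theta .$$
The zeros of $W$ are exactly the colliding pairs. The blocks of $\Theta$ are indexed by pairs of ends. For each oriented link $e$ there is a parameter block $\theta_e$ in position $(e^-,e^+)$, with $\theta_{\bar e}=\theta_e'$. All other blocks vanish.

**LEMMA 3.1.** *For admissible parameters, $M$ is nonsingular and the $TT$ block of $M^{-1}$ is $\Sigma$. If $G$ has no dotted lines, the same holds when the mark $D$ is deleted from $W$ and $\Theta$.*

PROOF. We have
$$M=\begin{pmatrix}0&0&\Lambda-B'\\0&\Lambda-\Delta&-\Lambda\\ \Lambda-B&-\Lambda&-\Omega\end{pmatrix}.$$
The Schur complement of the middle block is the first matrix below, and the second is its inverse:
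$$\begin{pmatrix}0&\Lambda-B'\\ \Lambda-B&-\Psi\end{pmatrix},\qquad \begin{pmatrix}\Sigma&(\Lambda-B)^{-1}\\(\Lambda-B')^{-1}&0\end{pmatrix}.$$
Without dotted lines $\Psi=\Lambda+\Omega$, and the first matrix is the version of $M$ with two marks. $\square$

## 4. Markov properties of the system

The main result of the paper is the following.

**THEOREM 4.1.** *Let $G$ be any graph and let $d\ge1$.*

(i) *Every $P\in\mathscr P_d(G)$ is global $G$-Markov.*

(ii) *For all admissible parameters outside the zero set of a nonzero polynomial, and all disjoint $a,b,c\subseteq V$,*
$$X_a\perp X_b\mid X_c\iff a\perp_G b\mid c .$$

The proof expands conditional covariances over routes. Expansions of this kind go back to Wright (1934). See Malioutov, Johnson and Willsky (2006) for undirected graphs, and Zhao (2024) for graphs with arrows and arcs.

PROOF. Fix $c$ and put $\Sigma^c=\Sigma-\Sigma_{\cdot c}\Sigma_{cc}^{-1}\Sigma_{c\cdot}$. By normality, $X_a\perp X_b\mid X_c$ holds exactly when $\Sigma^c_{\alpha\beta}=0$ for all $\alpha\in a$ and $\beta\in b$. Separation is also a condition on pairs. So it suffices to consider distinct $\alpha,\beta\notin c$.

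1. We use the following standard identity. If $Z=R^{-1}$ and $Z_{ss}$ is nonsingular, then deleting the rows and columns $s$ from $R$ leaves a nonsingular matrix. Its inverse, padded with zeros, is $Z-Z_{\cdot s}Z_{ss}^{-1}Z_{s\cdot}$.

   Take $s=\{(T,\gamma):\gamma\in c\}$. For $R=M$, Lemma 3.1 shows that the padded inverse has $TT$ block $\Sigma^c$. For $R=W^{-1}\otimes\Lambda$, call the padded inverse $K$, and write $\Gamma=\Lambda^{-1}$. Since the first row and column of $W$ consist of ones,
$$K_{m\tilde m}=W_{m\tilde m}\Gamma-\Gamma_{\cdot c}\Gamma_{cc}^{-1}\Gamma_{c\cdot}=\begin{cases}\Gamma^c,& m,\tilde m\text{ do not collide},\\ -(\Gamma-\Gamma^c),& m,\tilde m\text{ collide}.\end{cases} \tag{4.1}$$
   Here $\Gamma^c$ is, by the same identity, the padded inverse of $\Lambda_{V\setminus c,V\setminus c}$.

   A block of $\Gamma^c$ vanishes unless its vertices are joined by lines avoiding $c$. A block of $\Gamma_{\cdot c}\Gamma_{cc}^{-1}\Gamma_{c\cdot}$ vanishes unless its vertices lie in one path component meeting $c$. Hence $K(p,q)=0$ unless the ends $p$ and $q$ are joinable.

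2. For positive definite $\Lambda$ and small $\Theta$, the parameters are admissible, and the padded inverse for $M$ equals the absolutely convergent series $\sum_{n\ge0}K(\Theta K)^n$. With $p=(T,\alpha)$ and $q=(T,\beta)$, this gives
$$\Sigma^c_{\alpha\beta}=\sum K(p,e_1^-)\,\theta_{e_1}\,K(e_1^+,e_2^-)\cdots\theta_{e_n}\,K(e_n^+,q), \tag{4.2}$$
   where the sum is over all routes from $p$ to $q$.

   If $\alpha\perp_G\beta\mid c$, the sum is empty. Then $\Sigma^c_{\alpha\beta}$ is a rational function of the parameters that vanishes on a nonempty open set. It therefore vanishes at all admissible parameters, which proves (i).

3. Suppose now that a route exists, and first let $d=1$. Take $\Lambda=I-\epsilon J$, where $J$ is the adjacency matrix of the lines and $\epsilon>0$ is small. Then $\Gamma=\sum_k\epsilon^kJ^k$ sums positive weights over all walks of lines. Likewise $\Gamma^c$ sums over the walks that avoid $c$, and $\Gamma-\Gamma^c$ over those that meet $c$. By (4.1), $K$ is strictly positive on positive pairs and strictly negative on negative pairs.

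   Regard (4.2) as a power series in the link parameters, and consider the monomial of a shortest route. Every route with this monomial has the same length and uses the same links. By Lemma 2.3, all its contributions have one sign, so its coefficient is nonzero. Hence $\Sigma^c_{\alpha\beta}$ is not the zero rational function.

4. Tensoring the parameters with $I_d$ replaces $\Sigma^c$ by $\Sigma^c\otimes I_d$, so the same conclusion holds for every $d$. For each of the finitely many triples $(\alpha,\beta,c)$ that are not separated, take the numerator of a nonzero entry of $\Sigma^c_{\alpha\beta}$. The product of these numerators is the polynomial required in (ii). $\square$

**COROLLARY 4.2.** *For every graph $G$, there is a nondegenerate normal distribution on $\mathbb R^V$ whose conditional independence statements are exactly the separations of $G$. Consequently, two graphs on $V$ have the same global Markov distributions if and only if they have the same separations.*

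By Proposition 2.1 and the first special case in Section 3, Theorem 4.1 contains Theorems 5.2 and 6.1 of Koster (1996). It extends both to every reciprocal graph, with his definition of the Markov property.

EXAMPLE 1. Example 1(b) of Koster (1996) has lines $1-2$ and $3-4$ and arrows $2\to3$, $1\to4$ and $4\to1$. This graph is reciprocal, but it does not arise from SE-1 to SE-6. His Example 1(e), with lines $1-2-3-4$ and the arrow $4\to1$, is not reciprocal. For both graphs, (3.1) gives
$$\Sigma^{-1}=\Lambda-B-B'+B'\Lambda^{-1}B.$$
This matrix vanishes at $(1,3)$ and $(2,4)$, in agreement with $1\perp_G3\mid\{2,4\}$ and $2\perp_G4\mid\{1,3\}$.

## 5. Rank constraints

In this section $G$ has no dotted lines, and $a,b\subseteq V$ may overlap.

Let $\mathbb M$ be the real plane with basis $T,H$. Give it the nondegenerate symmetric form determined by $W$:
$$\langle T,T\rangle=\langle T,H\rangle=1,\qquad\langle H,H\rangle=0.$$
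Put $N=T-H$, and let $T,H,N$ also denote the one-dimensional subspaces they span. Then $T^\perp=N$, $N^\perp=T$ and $H^\perp=H$. So the family $\mathscr S=\{0,T,H,N,\mathbb M\}$ is closed under $\perp$.

A *labelling* $\ell$ assigns subspaces $A_\alpha,L_\alpha\in\mathscr S$ to each vertex, with $T\subseteq A_\alpha$ for $\alpha\in a$ and $L_\alpha\subseteq N$ for $\alpha\in b$. One may think of $A_\alpha$ as what arrives at $\alpha$ from $a$, and of $L_\alpha$ as what is allowed to leave. The *size* of $\ell$ is
$$\kappa(\ell)=\sum_{\alpha\in V}(\dim A_\alpha-\dim L_\alpha).$$
A labelling is a *cut* if it satisfies two conditions.

C-1. $L_\beta\subseteq A_\alpha$ whenever $\alpha=\beta$ or $\alpha-\beta$.

C-2. For every oriented link with ends $(m,\alpha)$ and $(\tilde m,\beta)$, either $L_\beta\subseteq\tilde m^\perp$ or $m\in A_\alpha$.

Taking all $L_\alpha=0$ and all $A_\alpha=\mathbb M$ gives a cut. Let $\tau(a,b)$ be the least size of a cut.

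Call a line *mixing* if there is an arrowhead at some vertex of its path component. Call a link *mixing* if each of its heads is at a vertex incident with a line. In deciding whether a set of edges is a forest, we ignore directions and count two parallel edges as a cycle.

**THEOREM 5.1.** *Let $G$ have no dotted lines, and let $a,b\subseteq V$.*

(i) *Every $P\in\mathscr P_d(G)$ satisfies $\operatorname{rank}\Sigma_{ba}\le d\,\tau(a,b)$.*

(ii) *Suppose that $d$ is even, or that the mixing edges form a forest. Then equality holds for all admissible parameters outside the zero set of a nonzero polynomial.*

We prepare the proof with a lemma. For a linear operator $\Phi$ on $\mathbb M^V$, let
$$\Phi[\ell]:\ \bigoplus_\alpha L_\alpha\longrightarrow\bigoplus_\alpha\mathbb M/A_\alpha$$
be the induced map. We use the same notation after tensoring with $\mathbb R^d$ or extending scalars. Let $\ell^0$ be the labelling with $A_\alpha=T$ on $a$ and $0$ elsewhere, and with $L_\alpha=N$ on $b$ and $\mathbb M$ elsewhere.

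A *term from $\beta$ to $\alpha$* is an operator $\varphi$ on $\mathbb M^V$ such that $\varphi v$ vanishes outside $\alpha$ and has one of two forms at $\alpha$. A *full* term has $(\varphi v)_\alpha=v_\beta$. A *simple* term has $(\varphi v)_\alpha=\langle\tilde m,v_\beta\rangle m$, with $m,\tilde m\in\{T,H,N\}$.

Let $\Phi$ be a finite sum of terms, each multiplied by an indeterminate. The indeterminates need not be distinct, and we work over their field of real rational functions. Write $\langle u,v\rangle=\sum_\alpha\langle u_\alpha,v_\alpha\rangle$. For a labelling $\ell$, put
$$\mathscr V=\ker\Phi[\ell],\qquad \mathscr U=\Big\{u\in\bigoplus A_\alpha^\perp:\ \langle u,\Phi v\rangle=0\text{ for all }v\in\bigoplus L_\alpha\Big\}.$$
For each indeterminate $t$,
$$\langle u,(\partial\Phi/\partial t)v\rangle=0\qquad(u\in\mathscr U,\ v\in\mathscr V). \tag{5.1}$$
To see this, differentiate the relation $\Phi v\in\bigoplus A_\alpha$, pair the result with $u$, and use $\partial v/\partial t\in\bigoplus L_\alpha$.

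The next lemma is related to the minimax theorem of Iwata and Murota (1995) for generic matrices with $2\times2$ blocks. Its proof follows the pattern of algebraic proofs of matching theorems [Lovász (1989), Geelen (2000)].

**LEMMA 5.2.** *Suppose that, for every labelling, every term $\varphi$ of $\Phi$ satisfies $\langle u,\varphi v\rangle=0$ on $\mathscr U\times\mathscr V$. Then there is a labelling $\ell$ such that $\varphi[\ell]=0$ for all these terms and*
$$\kappa(\ell)=\operatorname{rank}\Phi[\ell^0]+\kappa(\ell^0).$$

PROOF. Among the labellings for which $\operatorname{rank}\Phi[\ell]+\kappa(\ell)$ has the same value as at $\ell^0$, choose one of largest size. Let $\mathscr U_\alpha$ and $\mathscr V_\alpha$ be the projections of $\mathscr U$ and $\mathscr V$ at $\alpha$.

Suppose $\mathscr V_\alpha$ lies in a member of $\mathscr S$ of codimension one in $L_\alpha$. Replacing $L_\alpha$ by that member preserves the kernel, so it lowers the rank by one and raises the size by one. This contradicts the choice of $\ell$. Hence $L_\alpha$ is the smallest member of $\mathscr S$ containing $\mathscr V_\alpha$. By the same argument for the transposed map, $A_\alpha^\perp$ is the smallest member containing $\mathscr U_\alpha$.

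For a simple term from $\beta$ to $\alpha$, the hypothesis gives $\mathscr U_\alpha\subseteq m^\perp$ or $\mathscr V_\beta\subseteq\tilde m^\perp$. Since these complements belong to $\mathscr S$, we get $m\in A_\alpha$ or $L_\beta\subseteq\tilde m^\perp$. Thus $\varphi[\ell]=0$.

For a full term, the hypothesis gives $\langle\mathscr U_\alpha,\mathscr V_\beta\rangle=0$. If either space belongs to $\mathscr S$, it follows in the same way that $L_\beta\subseteq A_\alpha$, and again $\varphi[\ell]=0$.

Call $\beta$ *exceptional* if $\mathscr V_\beta\notin\mathscr S$. Then $\dim\mathscr V_\beta=1$ and $L_\beta=\mathbb M$. We have shown that every term with $\varphi[\ell]\ne0$ is full, starts at an exceptional vertex and ends at a vertex with $A_\alpha=0$. Therefore $\mathscr V$ is preserved when one linear map of $\mathbb M$ is applied at all exceptional vertices. No one-dimensional space is preserved by all linear maps, so there are no exceptional vertices. Hence $\varphi[\ell]=0$ for every term. $\square$

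PROOF OF THEOREM 5.1.

1. Use the version of $M$ with two marks, and put $F=M(W\otimes I)$. This invertible operator acts on $(\mathbb M\otimes\mathbb R^d)^V$ by
$$(Fv)_\alpha=\sum_\beta\Lambda_{\alpha\beta}v_\beta-\sum_e m\otimes\theta_e\langle\tilde m,v_\beta\rangle,$$
   where $e$ runs over the oriented links with $e^-=(m,\alpha)$ and $e^+=(\tilde m,\beta)$. So $F$ has one term for each vertex and two mutually reverse terms for each edge. Conditions C-1 and C-2 say exactly that $\varphi[\ell]=0$ for all these terms.

   For $z$ supported on $a$, let $v=F^{-1}(T\otimes z)$. By Lemma 3.1, $\Sigma_{ba}z=(\langle T,v_\beta\rangle)_{\beta\in b}$. Hence $z\mapsto v$ maps $\ker\Sigma_{ba}$ isomorphically onto $\ker F[\ell^0]$. Counting dimensions gives the equality in
$$\operatorname{rank}\Sigma_{ba}=\operatorname{rank}F[\ell^0]+d\,\kappa(\ell^0)\le\operatorname{rank}F[\ell]+d\,\kappa(\ell). \tag{5.2}$$
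   The inequality holds for every labelling $\ell$. Indeed, $\ell$ is reached from $\ell^0$ by shrinking some $L_\alpha$ and enlarging some $A_\alpha$, one dimension at a time. Each step raises $\kappa$ by one and lowers the rank by at most $d$. Taking a smallest cut proves (i).

   The entries of $F[\ell^0]$ are linear in the parameters. To prove (ii), it therefore suffices to find one parameter value, admissible or not, with
$$\operatorname{rank}F[\ell^0]+d\,\kappa(\ell^0)\ge d\,\tau(a,b). \tag{5.3}$$
   A suitable minor is then the required polynomial. By taking direct sums, we need only treat $d=2$ in general and $d=1$ in the forest case.

2. Let $d=2$. Form the scalar operator $\Phi$ by giving each term of $F$ its own indeterminate. By (5.1), Lemma 5.2 applies, and the labelling it provides is a cut. The inequality in (5.2) also holds for $\Phi$, with $d=1$. Together these give
$$\operatorname{rank}\Phi[\ell^0]+\kappa(\ell^0)=\tau(a,b). \tag{5.4}$$

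   If the two terms of an edge have indeterminates $t$ and $\bar t$, give them in $F$ the mutually transposed coefficient blocks
$$\begin{pmatrix}0&\bar t\\t&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&t\\\bar t&0\end{pmatrix}.$$
   For the term of a vertex use the same block with $\bar t=t$. Then $F$ maps the first coordinates of $\mathbb R^2$ to the second by $\Phi$. It maps the second to the first by $\Phi$ with each $t$ and $\bar t$ exchanged. Hence $\operatorname{rank}F[\ell^0]=2\operatorname{rank}\Phi[\ell^0]$, and generic real values of the indeterminates give (5.3).

3. Let $d=1$, and suppose the mixing edges form a forest. Regard the coefficients of $F$ as indeterminates, one for each vertex and one for each edge. We make two changes that preserve the rank of $F[\ell^0]$.

   First, at each vertex $\alpha$ incident with no line, add the term $\langle H,v_\alpha\rangle H$ from $\alpha$ to itself, with a new indeterminate. To see that the rank is preserved, note that $F[\ell^0]$ has the rank of $M$ with the rows $(T,\gamma)$, $\gamma\in a$, and the columns $(T,\gamma)$, $\gamma\in b$, deleted. The change affects only the diagonal block of $M$ at $\alpha$:
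$$\begin{pmatrix}0&\lambda\\\lambda&-\lambda\end{pmatrix}\quad\text{becomes}\quad\begin{pmatrix}0&\lambda\\\lambda&\mu\end{pmatrix}.$$
   Multiplying the row and the column $(H,\alpha)$ by $-\lambda/\mu$ restores the original form, with rescaled parameters. So the generic rank is unchanged.

   Second, consider a path component with at least one line and no arrowhead. Split each of its full terms according to
$$v_\beta=\langle T,v_\beta\rangle T-\langle N,v_\beta\rangle N.$$
   Give the second summands new indeterminates, one for each vertex and one for each line. Only tails occur on this component, and $\ell^0$ does not use the label $H$. Hence the $N$-coordinates of the component form a direct summand of $F[\ell^0]$. Renaming the indeterminates of one summand does not change the rank.

4. Call the resulting operator $\Phi$. We verify the hypothesis of Lemma 5.2. Fix a labelling, $u\in\mathscr U$ and $v\in\mathscr V$. By (5.1), $\langle u,\varphi v\rangle=0$ for each term from a vertex to itself. For mutually reverse terms, which share an indeterminate,
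$$\langle u,\varphi v\rangle=-\langle u,\bar\varphi v\rangle. \tag{5.5}$$

   Suppose $\varphi$ and $\bar\varphi$ belong to an edge that is not mixing. By step 3 they are simple. Moreover, at one vertex $\alpha$ of the edge, their vector $m$ also occurs in a term $\langle m,v_\alpha\rangle m$ from $\alpha$ to itself. Thus $\langle m,u_\alpha\rangle\langle m,v_\alpha\rangle=0$. One of these factors occurs on the left of (5.5) and the other on the right, so both sides vanish.

   The quantities $t\langle u,\varphi v\rangle$, where $t$ is the coefficient of $\varphi$, therefore define an antisymmetric flow on the mixing edges. Its net inflow at $\alpha$ is $\langle u_\alpha,(\Phi v)_\alpha\rangle$. This is zero, because $(\Phi v)_\alpha\in A_\alpha$ and $u_\alpha\in A_\alpha^\perp$. On a forest such a flow vanishes, as one sees by removing leaves.

   Lemma 5.2 now gives a labelling that annihilates every term of $\Phi$, hence every term of $F$. It is a cut, and (5.3) follows. $\square$

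REMARK 5.1. For disjoint $a,b,c$ we have
$$\operatorname{rank}\Sigma_{b\cup c,a\cup c}=d|c|+\operatorname{rank}\Sigma^c_{ba}.$$
Comparing Theorems 4.1 and 5.1 for $d=2$ shows that $a\perp_G b\mid c$ if and only if $\tau(a\cup c,b\cup c)=|c|$. So Theorem 5.1(i) contains the Markov property for graphs without dotted lines.

REMARK 5.2. If no arrowhead is at a vertex incident with a line, there are no mixing edges, and $\tau$ is the generic rank for $d=1$. On the graphs of Sullivant, Talaska and Draisma (2010) and Draisma, Sullivant and Talaska (2013), it therefore equals the trek separation number.

The hypothesis in Theorem 5.1(ii) cannot simply be dropped. The following example embeds the standard singular space of skew-symmetric matrices of odd order [cf. Lovász (1989)] in a chain graph.

EXAMPLE 2. Let $G$ have the edges
$$1-2,\quad 2-3,\quad 1-3,\quad 1-4,\quad 2-5,\quad 6\to4,\quad 7\to5,\quad 8\to3,\quad 9\to3,$$
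and let $a=\{1,4,5,7,9\}$ and $b=\{2,4,5,6,8\}$. We claim that $\tau(a,b)=5$, although $\det\Sigma_{ba}=0$ throughout $\mathscr P_d(G)$ for every odd $d$.

Consider the following labelling $\ell$, of size 2.

| $\alpha$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $A_\alpha$ | $T$ | $N$ | $H$ | $T$ | $\mathbb M$ | $0$ | $T$ | $0$ | $T$ |
| $L_\alpha$ | $T$ | $N$ | $H$ | $0$ | $N$ | $0$ | $T$ | $0$ | $T$ |

It satisfies C-1 and C-2 except on the three lines of the triangle. Put $(m_1,m_2,m_3)=(T,N,H)$, and for $\alpha\le3$ identify $\mathbb M/A_\alpha$ with $\mathbb R$ through $\det(m_\alpha,\cdot)$. The nonzero part of $F[\ell]$ is then
$$\big(\det(m_\alpha,m_\beta)\,\Lambda_{\alpha\beta}\big)_{\alpha,\beta\le3}.$$
This matrix is skew-symmetric of order $3d$, so it is singular for odd $d$. By (5.2), $\operatorname{rank}\Sigma_{ba}\le5d-1$.

To compute $\tau$, take the operator $\Phi$ of step 2 and let $v\in\ker\Phi[\ell^0]$. Then $v_\beta\in N$ for $\beta\in b$.

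- The equation at vertex 6 gives $v_6=0$ and $v_4\in H\cap N=0$.
- The equation at 8 gives $v_8=0$ and $v_3\in H$.
- The equations at 4, 7 and 9 give $v_1,v_7,v_9\in T$.

So $v\in\bigoplus L_\alpha$. Modulo $A_\alpha$, the equations at 1, 2 and 3 now have the matrix $(\det(m_\alpha,m_\beta)t_{\alpha\beta})$. Its determinant is a nonzero multiple of $t_{12}t_{23}t_{31}-t_{13}t_{32}t_{21}$, so $v_1=v_2=v_3=0$. The equations at 2, 3 and 5 then give $v_5=0$, $v_9=0$ and $v_7=0$, in that order. The kernel is thus zero, and (5.4) gives $\tau(a,b)=|a|=5$.

## 6. Some remaining questions

The first open problem is the generic rank for odd $d$, in particular for scalar variables, when the mixing edges contain a cycle. Example 2 suggests a formula that subtracts a count of odd components from the size of a cut, as in matching theory. We have not proved such a formula.

Second, Theorem 5.1 excludes dotted lines. Lemma 3.1 covers them, but the space of marks is then three-dimensional, and the proof of Lemma 5.2 uses two dimensions.

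Finally, our proofs concern only $\Sigma$. They give vanishing partial correlations and rank bounds for any errors with covariance matrix $\Psi$. It is not clear which nonnormal errors preserve full conditional independence when arrows form cycles through path components that contain lines.
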